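# Pairwise Threshold Resonance and Settling of High-Inertia Opinion Dynamics on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when public actions stop changing in a network whose agents hold continuous opinions and observe only quantized actions. High inertia has been conjectured to make the actions settle from every initial state, although two agents can already switch forever at any inertia. For rational action values, with thresholds strictly between consecutive actions, we determine exactly which families of action rules satisfy the conjecture on all undirected networks with rational weights. They are the families in which no two thresholds $\theta,\theta'$, equal or not, satisfy $k\theta+k'\theta'\in\mathbb Z$ with positive integers $k,k'$. On each such network, high inertia then bounds the number of action changes uniformly in the initial state, and the bound survives small perturbations of the thresholds and weights. For arbitrary real actions and undirected weights, the same conclusion holds on an open set of thresholds of full measure. Finally, we show that averaging the thresholds can destroy settling, and that the conjecture fails on a directed ring for an open set of thresholds.

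## I. Introduction

A person who revises an opinion slowly may still change a public position often, because an opinion close to a decision boundary can cross it at every step. Continuous-opinion discrete-action (CODA) models capture this effect by letting agents influence one another only through their actions [3], [4]. Munif, Couthures, Varma, Lasaulce, and Morărescu [1] study such a model with inertia and heterogeneous thresholds. They characterize the groups that keep a common action whatever the other agents do, and they leave the convergence of the whole network aside.

Two questions remain. When does inertia make all actions settle? What sustains the switching when it does not? In [2], it is conjectured that every network and profile of action rules has an inertia threshold above which the actions settle from every initial state. We consider this conjecture for the prescribed rules of [1]. It cannot hold without restriction, since the two agents of [1, Example 1] switch forever at any inertia. We show that, on undirected networks with rational weights and actions, every failure requires an arithmetic relation between just two thresholds.

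*Related work.* Without inertia, synchronous symmetric threshold networks reach period one or two [5]. Periods are also controlled for automata with a symmetric memory kernel [6], whereas exponentially fading memory produces arbitrarily long periods in a single self-inhibiting neuron [7]. For quantized behaviors in continuous time, convergence is proved on complete and complete bipartite graphs in [8], and limit cycles are exhibited in [9].

Learning in potential games gives related results. Fictitious play approaches equilibrium in empirical frequencies [10], which permits endless switching. Continuous-time best-response dynamics converge to a pure equilibrium from almost every initial condition in almost every potential game [11]. Here the updates are discrete and simultaneous, the inertia is constant in time, and every initial state is covered.

Our proofs borrow three ideas. The energy function is the usual one for symmetric threshold networks and potential games. Its use on approximate trajectories, through a small set of critical values, follows stochastic approximation [12]. The reduction of a piecewise translation to a torus rotation, and the use of minimality to stabilize its attractor, follow Volk [13] and the work of Adler et al. cited there.

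We make three contributions. First, for rational actions and thresholds strictly between them, we characterize the families of rules that have an inertia threshold on every undirected network with rational weights (Theorem 1). Only relations between two thresholds matter. In particular, a common binary rule qualifies if and only if its threshold is irrational. Second, on any undirected network with real weights and actions, an inertia threshold exists for an open set of thresholds of full measure (Theorem 2). In both results, the number of switches stays bounded as the inertia tends to one. Third, we show that neither result extends to directed networks (Theorem 3). Our inertia thresholds depend on the network and the rules, and the proofs do not give their values.

Sections II and III introduce the model and its high-inertia limits. Section IV reduces settling to the absence of certain bounded orbits, and Section V excludes these orbits. Section VI treats mean thresholds and directed networks.

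*Notation.* Vector inequalities and integer parts $\lfloor\cdot\rfloor$ are taken componentwise. For vectors, $z\equiv w$ means that $z-w$ has integer entries. "Almost everywhere" (a.e.) refers to Lebesgue measure.

## II. Model

Consider agents $\mathcal V=\{1,\dots,N\}$, and let $W_{ij}$ be the influence weight of agent $j$ on agent $i$.

**Standing Assumption 1.** The matrix $W$ is nonnegative and row-stochastic, with zero diagonal.

We call $W$ *undirected* if there are numbers $d_i>0$ with $d_iW_{ij}=d_jW_{ji}$ for all $i,j$. A graph has *uniform weights* if each agent weights its neighbors equally. Uniform weights on an undirected graph give a rational undirected matrix.

### A. Opinions and Actions

The action set is $\mathcal A=\{a_1<\dots<a_L\}\subset[-1,1]$, with $L\ge2$. The *action rule* of agent $i$ is
$$q_i(x)=a_\ell\quad\text{for }x\in[\theta_{i,\ell-1},\theta_{i,\ell}),$$
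where $\theta_{i,0}=-\infty$ and $\theta_{i,L}=+\infty$. The word *threshold* refers to the finite values only.

**Standing Assumption 2.** For all $i$ and $1\le\ell<L$, we have $a_\ell<\theta_{i,\ell}<a_{\ell+1}$.

This is the self-consistency assumption of [1], without its boundary case $\theta_{i,\ell}=a_{\ell+1}$. Let $\Theta$ be the open box of admissible threshold profiles.

Opinions $x(t)\in[-1,1]^N$ and action profiles $p(t)\in\mathcal A^N$ evolve by
$$p_i(t)=q_i(x_i(t)),\qquad x_i(t+1)=\alpha_ix_i(t)+(1-\alpha_i)(Wp(t))_i,\tag{1}$$
where $\alpha_i\in(0,1)$ is the inertia of agent $i$.

### B. Settling

A *spell* is a maximal interval of times on which the action profile is constant. Its length is the number of times it contains, possibly infinite. A trajectory *settles* if it has finitely many spells.

Given $(W,\theta)$, a *$\delta$-close system* has weights and thresholds within $\delta$ of $W$ and $\theta$ entrywise, and inertias $\alpha_i\in(1-\delta,1)$. Its weights need not be undirected, and its inertias need not be equal.

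**Definition 1 (Settling at high inertia).**

(i) The pair $(W,\theta)$ *has an inertia threshold* if there is $\alpha^*<1$ such that every trajectory settles whenever all agents have a common inertia $\alpha\in(\alpha^*,1)$.

(ii) It *settles uniformly* if there are $\delta>0$ and $K<\infty$ such that every trajectory of every $\delta$-close system has at most $K$ spells.

Property (i) is the conjectured one. Property (ii) implies it and is an open condition on $(W,\theta)$.

## III. General Properties at High Inertia

We first describe the dynamics near the thresholds. This section applies to directed networks as well.

A *cell* is a choice of one index $\ell_i\in\{1,\dots,L-1\}$ for each agent. Given a cell, write
$$\vartheta_i=\theta_{i,\ell_i},\qquad a_i^-=a_{\ell_i},\qquad a_i^+=a_{\ell_i+1}.$$
For $z\in[-\infty,\infty]$, let $H_i(z)$ be $\{a_i^-\}$ if $z<0$, $\{a_i^+\}$ if $z>0$, and $[a_i^-,a_i^+]$ if $z=0$.

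**Definition 2 (Limit orbits).** Fix a cell.

(i) A *discrete orbit* consists of $z(t)\in[-\infty,\infty]^N$ and $p(t)\in\mathcal A^N$, for $t=0,1,\dots$, with
$$p_i(t)\in H_i(z_i(t)),\qquad z_i(t+1)=z_i(t)+(Wp(t))_i-\vartheta_i.\tag{2}$$

(ii) A *fluid orbit* consists of functions $\zeta$ and $m$ on $[0,\infty)$, where $m$ is measurable and $m_i\in H_i(\zeta_i)$ a.e. Each $\zeta_i$ is either an infinite constant or a Lipschitz function with
$$\dot\zeta_i=(Wm)_i-\vartheta_i\quad\text{a.e.}\tag{3}$$

In both cases, the *active set* $\mathcal S$ consists of the agents whose coordinate is finite. The other agents hold constant actions. A *chatter* is a discrete orbit, in any cell, whose active set is nonempty and whose active coordinates are bounded.

**Lemma 1 (Rescaling).** For infinitely many $n$, let $(x^n,p^n)$ be a trajectory of a $1/n$-close system with parameters $(W^n,\theta^n,\alpha^n)$, and let $t_n\ge0$ be a time. Put $h_n=\lfloor\sqrt n\rfloor$. There are a subsequence and a cell such that, with
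$$z_i^n(t)=\frac{x_i^n(t)-\theta^n_{i,\ell_i}}{1-\alpha_i^n},$$
the following hold.

(i) The sequences $(z^n,p^n)(t_n+\cdot)$ converge pointwise to a discrete orbit.

(ii) There is a fluid orbit $(\zeta,m)$ such that $z^n(t_n+\lfloor h_n\tau\rfloor)/h_n\to\zeta(\tau)$ for every $\tau\ge0$. For each integer $k\ge0$, the average of $p^n$ over $[t_n+kh_n,\,t_n+(k+1)h_n)$ tends to $\int_k^{k+1}m$.

(iii) If agent $i$ changes its action at time $t_n+h_n$ for every $n$, then $\zeta_i(1)=0$.

*Proof.* Pass to a subsequence with $x^n(t_n)\to x^*$, and choose the cell so that $\theta_{i,\ell_i-1}<x_i^*<\theta_{i,\ell_i+1}$. Opinions move by at most $2/n$ per step. For each fixed $C$, we therefore have $x^n(t)\to x^*$ uniformly on $t_n\le t\le t_n+Ch_n$. On this interval, for large $n$, agent $i$ holds $a_i^+$ if $z_i^n(t)\ge0$ and $a_i^-$ otherwise.

By (1),
$$z_i^n(t+1)-z_i^n(t)=(W^np^n(t))_i-x_i^n(t)\in[-2,2].\tag{4}$$
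If $z_i^n(t_n)/h_n$ is bounded, then $x_i^*=\vartheta_i$. In that case, (4) equals $(Wp^n(t))_i-\vartheta_i+o(1)$ uniformly on the same interval.

A diagonal subsequence now gives (i).

For (ii), arrange that every $z_i^n(t_n)/h_n$ converges in $[-\infty,\infty]$. By (4) and the Arzelà–Ascoli theorem, the rescaled coordinates with finite limit converge locally uniformly along a further subsequence. The others diverge locally uniformly. Take also a weak-* limit $m$ of $\tau\mapsto p^n(t_n+\lfloor h_n\tau\rfloor)$. Summing (4) gives (3), and locally uniform convergence gives $m_i\in H_i(\zeta_i)$ a.e.

For (iii), a change of action forces $|z_i^n(t_n+h_n)|\le2$, by (4). ∎

The next lemma shows that prolonged rapid switching requires a chatter.

**Lemma 2 (Short spells).** Suppose that $(W,\theta)$ has no chatter. For every integer $G\ge2$, there are $M$ and $\delta>0$ such that no trajectory of a $\delta$-close system has $M$ consecutive spells of length less than $G$.

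*Proof.* Otherwise, for every $n$, some $1/n$-close system has $n$ consecutive such spells, starting at a time $t_n$. Lemma 1(i) gives a discrete orbit whose profile is never constant on $G$ consecutive times.

Among all discrete orbits with this property, choose one with the fewest active agents. Its active set is nonempty, because its profile changes. Suppose an active coordinate $z_i$ is unbounded. Shift the orbit to times along which $|z_i|\to\infty$, and take a pointwise convergent subsequence of the shifts. The limit is a discrete orbit with the same property and fewer active agents, which is impossible. The chosen orbit is therefore a chatter, a contradiction. ∎

A *tie* is an equality $(Wb)_i=\theta_{i,\ell}$ with $b\in\mathcal A^N$. Every tie gives a constant chatter. Indeed, since $W_{ii}=0$, we may assume $b_i=a_\ell$. We then take $z_i=0$, and choose the cell and the values $z_j=\pm\infty$ so that each $j\ne i$ holds $b_j$. Thus the absence of chatter also excludes ties.

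## IV. Settling on Undirected Networks

Lemma 2 allows bursts of switching separated by long spells. We now show that an undirected network without ties has only boundedly many long spells. Throughout this section, $W$ is undirected.

### A. An Energy Identity

Let $\psi_i$ be the continuous function on $[a_1,a_L]$ that vanishes at $a_1$ and has slope $\theta_{i,\ell}$ on $[a_\ell,a_{\ell+1}]$. Define the *energy*
$$E(m)=\sum_id_i\psi_i(m_i)-\frac12\sum_{i,j}d_iW_{ij}m_im_j.$$
For each cell, $E$ is quadratic on the box $\prod_i[a_i^-,a_i^+]$. For $m,m'$ in this box,
$$2\bigl(E(m')-E(m)\bigr)=\sum_id_i(m_i-m_i')\bigl((Wm)_i+(Wm')_i-2\vartheta_i\bigr).\tag{5}$$

A *critical set* is a nonempty subset of such a box obtained by imposing, for each $i$, one of the conditions
$$m_i=a_i^-,\qquad m_i=a_i^+,\qquad (Wm)_i=\vartheta_i.$$
There are finitely many critical sets. Each is convex, and $E$ is constant on it by (5). Let $\mathcal C$ be the finite set of these constants. It contains the energy of every action profile.

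Simultaneous switches can increase the energy along (1). Such increases disappear in the fluid limit.

**Lemma 3 (Fluid energy).** Let $(\zeta,m)$ be a fluid orbit, and put $e(\tau)=E(m(\tau))$.

(i) The function $e$ agrees a.e. with a nonincreasing function with values in $\mathcal C$.

(ii) Suppose $e=c$ a.e. on an interval $I=[\tau_0,\tau_1]$ with $\tau_0<\tau_1$. For each agent $i$, either $\zeta_i$ vanishes on $I$, or $m_i$ equals a single action a.e. on $I$. Moreover, the average of $m$ over $I$ has energy $c$.

*Proof.* A Lipschitz function has zero derivative a.e. on its zero set. Hence (3) places $m(\tau)$ in a critical set for a.e. $\tau$, and $e\in\mathcal C$ a.e.

Put $\phi_i(z)=\max\{a_i^-z,a_i^+z\}$. By the same fact, $\frac{d}{d\tau}\phi_i(\zeta_i)=m_i\dot\zeta_i$ a.e. for $i\in\mathcal S$. Define
$$\Delta(\tau,\sigma)=\sum_{i\in\mathcal S}d_i\bigl[\phi_i(\zeta_i(\tau))-m_i(\sigma)\zeta_i(\tau)\bigr].$$
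For a.e. $\sigma$, every summand is nonnegative and $\Delta(\sigma,\sigma)=0$. The derivative in the first argument is
$$\partial_1\Delta(\tau,\sigma)=\sum_{i\in\mathcal S}d_i\bigl(m_i(\tau)-m_i(\sigma)\bigr)\dot\zeta_i(\tau).$$
Inactive agents have constant $m_i$, so (3) and (5) give
$$2\bigl(e(\sigma)-e(\tau)\bigr)=\partial_1\Delta(\tau,\sigma)-\partial_1\Delta(\sigma,\tau)\quad\text{a.e.}$$
Integrating over the triangle $\tau_0<\sigma<\tau<\tau_1$, we obtain, for all $0\le\tau_0<\tau_1$,
$$2\int_{\tau_0}^{\tau_1}(\tau_0+\tau_1-2\sigma)\,e(\sigma)\,d\sigma=\int_{\tau_0}^{\tau_1}\bigl[\Delta(\tau_0,\sigma)+\Delta(\tau_1,\sigma)\bigr]d\sigma\ \ge0.\tag{6}$$

(i) For $r>0$ and $\tau>r$, let
$$e_r(\tau)=\frac3{4r^3}\int_{\tau-r}^{\tau+r}\bigl(r^2-(\sigma-\tau)^2\bigr)e(\sigma)\,d\sigma.$$
Applying (6) on $[\tau-r,\tau+r]$ gives $e_r'(\tau)\le0$. Since $e_r\to e$ a.e. as $r\to0$, claim (i) follows.

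(ii) Fix $\tau\in I$. The left side of (6) vanishes on $[\tau_0,\tau]$ and on $[\tau,\tau_1]$, so $\Delta(\tau,\sigma)=0$ for a.e. $\sigma\in I$. If an active agent has $\zeta_i(\tau)>0$, it follows that $m_i=a_i^+$ a.e. on $I$. Likewise, $\zeta_i(\tau)<0$ gives $m_i=a_i^-$ a.e. on $I$. This proves the alternative.

If $\zeta_i$ vanishes on $I$, then $(Wm)_i=\vartheta_i$ a.e. there. Thus $m$ lies a.e. on $I$ in a single critical set. By convexity, so does its average. ∎

### B. Long Spells Do Not Recur

Lemma 3 controls actual trajectories only on bounded intervals of rescaled time. The gaps in $\mathcal C$ prevent the errors from accumulating over longer intervals.

**Lemma 4 (No return).** Suppose that $(W,\theta)$ has no tie. There are $G\ge2$ and $\delta>0$ such that no trajectory of a $\delta$-close system has two spells of length at least $G$ with the same profile.

*Proof.* Otherwise, for infinitely many $n$, a trajectory of a $1/n$-close system has two spells of length at least $n$ with the same profile $b$. Let $s_n$ be the first time after the earlier spell, and let $s_n'>s_n$ be the start of the later one. Passing to a subsequence, we may assume that $b$ does not depend on $n$ and that a fixed agent $i$ switches at $s_n$.

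Let $J=|\mathcal C|$, and choose $c^*<E(b)$ with $[c^*,E(b))\cap\mathcal C=\emptyset$. Divide the times from $s_n$ onward into *windows* of $h_n$ steps, and group these into consecutive *blocks* of $J$ windows. Call a block *low* if the average profile in each of its windows has energy below $c^*$.

We use the following observation twice. Suppose a fluid limit has $e<c^*$ a.e. on an interval corresponding to $J$ consecutive blocks. Since $e$ has at most $J-1$ jumps, it is a.e. constant on one of these blocks. By Lemmas 1(ii) and 3(ii), that block is low for all large $n$ in the subsequence.

*Step 1: A low block occurs.* Take a fluid limit at $t_n=s_n-h_n$. Then $m=b$ a.e. on $[0,1]$, and $\zeta_i(1)=0$ by Lemma 1(iii). Since there is no tie, every active coordinate has nonzero slope on $[0,1]$.

Suppose $e=E(b)$ a.e. on $[0,\tau_1]$ for some $\tau_1>1$. Lemma 3(ii) then gives $m=b$ a.e. on this interval. Hence $\zeta_i$ is affine there and changes sign at $1$, which contradicts $b_i\in H_i(\zeta_i)$ a.e.

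Thus $e<E(b)$, and so $e<c^*$, a.e. on $(1,\infty)$. By the observation, one of the first $J$ blocks is low along a subsequence.

*Step 2: Low blocks persist.* Put $\bar t_n=s_n'+J^2h_n$. By Step 1, some low block starts before $\bar t_n$. Let $t_n$ now be the start of the last such block, and take a fluid limit at $t_n$.

The new energy $e$ is a.e. constant on one of the $J$ unit intervals that form $[0,J]$. By Lemmas 1(ii) and 3(ii), this constant is at most $c^*$. It belongs to $\mathcal C$, so it is below $c^*$. By monotonicity, $e<c^*$ a.e. on $(J,\infty)$. Hence one of the next $J$ blocks is low for large $n$.

By the choice of $t_n$, this block starts at or after $\bar t_n$. It ends by time $s_n'+(2J^2+J)h_n$, which is less than $s_n'+n$ for large $n$. It therefore lies inside the later spell, where every window has energy $E(b)>c^*$. This is a contradiction. ∎

**Proposition 1 (Reduction to chatter).** If $W$ is undirected and $(W,\theta)$ has no chatter, then $(W,\theta)$ settles uniformly.

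*Proof.* There is no tie, so Lemma 4 provides $G$. Take $M$ from Lemma 2, and take the smaller of the two values of $\delta$. A trajectory of a $\delta$-close system has at most $L^N$ spells of length at least $G$, and fewer than $M$ consecutive shorter spells. It therefore has at most $(L^N+1)M$ spells. ∎

**Remark 1 (Convergence and robust clusters).** Under the hypotheses of Proposition 1, shrink $\delta$ so that all possible inputs stay at distance at least $\gamma\in(0,1)$ from the thresholds. Put $\bar\alpha=\max_i\alpha_i$. After $k$ steps of a spell, each opinion is within $2\bar\alpha^k$ of its input. If the spell lasts until this bound is below $\gamma$, it never ends. All switching therefore stops by time
$$K\left(1+\frac{\log(2/\gamma)}{1-\bar\alpha}\right),$$
and the opinions converge geometrically to a fixed point.

For $L=2$, each nonempty action class of a settled profile is a robust action cluster [1, Section VI-B]. In this case, robust clusters form from every initial state and cover the network.

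## V. Threshold Resonance

It remains to decide when a chatter can exist. The relevant condition involves two thresholds at a time.

**Definition 3 (Resonance).** Two real numbers $\theta,\theta'$ *resonate* if $k\theta+k'\theta'\in\mathbb Z$ for some positive integers $k,k'$. A family of action rules is *nonresonant* if no two of its thresholds resonate. The two thresholds may belong to the same rule and may coincide.

A number resonates with itself exactly when it is rational. Resonance is unchanged by rational shifts and by positive rational scalings.

We first write a chatter in its active coordinates. For $j\in\mathcal S$, put $p_j=a_j^-+(a_j^+-a_j^-)s_j$ with $s_j\in\{0,1\}$, and set $b_j=a_j^-$. For $j\notin\mathcal S$, let $b_j$ be the constant action of $j$. Then (2) becomes
$$z(t+1)=z(t)+Bs(t)-\beta\quad\text{in }\mathbb R^{\mathcal S},\tag{7}$$
where
$$B_{ij}=W_{ij}(a_j^+-a_j^-)\ge0,\qquad \beta_i=\vartheta_i-(Wb)_i.$$
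Here $s_i=1$ if $z_i>0$, and $s_i=0$ if $z_i<0$.

We use Kronecker's theorem [14, Ch. III] in the following form. Let
$$\Lambda=\{k\in\mathbb Z^{\mathcal S}:k^\top\beta\in\mathbb Z\},\qquad \Gamma=\{w\in\mathbb R^{\mathcal S}:k^\top w\in\mathbb Z\text{ for all }k\in\Lambda\}.$$
For every $t_0$, the set $\{t\beta:t\in\mathbb Z,\ t\ge t_0\}+\mathbb Z^{\mathcal S}$ and its negative are dense in $\Gamma$.

### A. A Necessary Condition for Chatter

**Proposition 2 (Chatter requires a resonant pair).** Let $W$ and $\mathcal A$ be rational. In every chatter, there are active agents $i,j$, possibly equal, such that $\vartheta_i$ and $\vartheta_j$ resonate.

Without such a pair, we will slide a bounded invariant set along an entire line, which is impossible.

*Proof.* Suppose there is no such pair. Multiply $z$, $B$, and $\beta$ by a positive integer so that $B$ has integer entries. No two entries of $\beta$ resonate, and in particular each is irrational.

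Since $z(t)\equiv z(0)-t\beta$, each coordinate vanishes at most once. After discarding finitely many steps, we have $z(t+1)=T(z(t))$, where
$$T(z)=z+B\chi(z)-\beta,$$
and $\chi_i(z)$ is $1$ if $z_i\ge0$ and $0$ otherwise. Choose an integer $R$ such that the orbit lies in $\mathcal B=[-R,R)^{\mathcal S}$.

Let $\Omega=z(0)+\Gamma$. Call $w\in\Omega$ *singular at $i$* if $w_i\in\mathbb Z+\mathbb Z\beta_i$, and *regular* if it is singular at no agent. Regularity is preserved by the shifts $w\mapsto w\pm\beta$.

*Step 1: A line in $\Omega$.* The subspace $\Lambda^\perp$ lies in $\Gamma$. Suppose a nontrivial linear form in the coordinates $i,j$ vanishes on $\Lambda^\perp$. Then the real span of $\Lambda$ meets the coordinate subspace of $\{i,j\}$ nontrivially. Both subspaces are rational, so $\Lambda$ itself contains a nonzero vector supported on $\{i,j\}$. By nonresonance, this vector has two nonzero entries of opposite signs.

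It follows that no coordinate vanishes identically on $\Lambda^\perp$. It also follows that any two coordinates are either linearly independent on $\Lambda^\perp$ or positive multiples of each other. In the second case, we call the two agents *aligned*.

Choose $v\in\Lambda^\perp$ with no zero entry. For unaligned agents $i,j$, the form $u\mapsto u_i/v_i-u_j/v_j$ is nonzero on $\Lambda^\perp$. If the line $w^0+\mathbb Rv$ contains a point singular at both $i$ and $j$, then the value of this form at $w^0$ lies in a fixed countable set. We can therefore choose $w^0\in z(0)+\Lambda^\perp$ so that no point of the line
$$\mathcal L=w^0+\mathbb Rv\subset\Omega$$
is singular at two unaligned agents. All but countably many points of $\mathcal L$ are regular.

*Step 2: Finite sets on which $T$ is bijective.* For $w\in\Omega$ and $n\ge0$, define
$$F_n(w)=\{T^n\xi:\ \xi,T\xi,\dots,T^n\xi\in\mathcal B,\ \ T^n\xi\equiv w\}.$$
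This set is finite, depends only on $w$ modulo $\mathbb Z^{\mathcal S}$, and satisfies
$$F_{n+1}(w)\subseteq F_n(w)\cap T\bigl(F_n(w+\beta)\bigr).\tag{8}$$

Write a point at time $t$ as $w-t\beta+y(t)$, with $y(t)\in\mathbb Z^{\mathcal S}$. Then $T$ acts by
$$y(t+1)=y(t)+B\chi\bigl(\lfloor w-t\beta\rfloor+y(t)\bigr).\tag{9}$$
Membership in $\mathcal B$ also depends only on integer parts. Hence the set of integer vectors $F_n(w)-w$ depends only on
$$\lfloor w\rfloor,\ \lfloor w+\beta\rfloor,\ \dots,\ \lfloor w+n\beta\rfloor.\tag{10}$$
In particular, $|F_n|$ is constant near each regular point.

For $t\ge n$, we have $z(t)\in F_n(z(t))$, and these points are dense in $\Omega$ modulo $\mathbb Z^{\mathcal S}$. Thus $F_n(w)\neq\emptyset$ for every regular $w$.

Let $r\ge1$ be the minimum of $|F_n(w)|$ over all $n$ and all regular $w$, and suppose it is attained with $n=n_1$. Then $|F_{n_1}|=r$ on a nonempty open subset of the compact space $\Omega/\mathbb Z^{\mathcal S}$. By Kronecker's theorem and compactness, there is $k_1$ such that, for every $w\in\Omega$, some $w+k\beta$ with $0\le k\le k_1$ lies in this subset.

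Put $n_0=n_1+k_1$ and $F=F_{n_0}$. For regular $w$, (8) gives
$$r\le|F(w)|\le|F_{n_1+k}(w)|\le|F_{n_1}(w+k\beta)|=r.$$
Moreover, $F_{n_0+1}(w-\beta)$ has at least $r$ elements and lies in both $F(w-\beta)$ and $T(F(w))$. Therefore $T$ maps $F(w)$ bijectively onto $F(w-\beta)$ for every regular $w$. Write $Y(w)=F(w)-w\subset\mathbb Z^{\mathcal S}$.

*Step 3: The set $Y$ is constant along $\mathcal L$.* Fix $w^*\in\mathcal L$. Each $w_i^*-t\beta_i$ is an integer for at most one $t\in\mathbb Z$. Choose $n>n_0$ so that none is an integer for $|t|\ge n-n_0$.

Let $w,w'\in\mathcal L$ be regular points near $w^*$. The agents at which $w^*$ is singular are pairwise aligned, so their entries $v_i$ have one sign. After exchanging $w$ and $w'$ if necessary, we have $w_i\le w_i'$ for all these agents. If both points are close enough to $w^*$, then
$$\lfloor w-t\beta\rfloor\le\lfloor w'-t\beta\rfloor\quad\text{for }|t|\le n+n_0,\tag{11}$$
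with equality when $n-n_0\le|t|\le n+n_0$. By (10),
$$Y(w+n\beta)=Y(w'+n\beta),\qquad Y(w-n\beta)=Y(w'-n\beta).\tag{12}$$

Start from each element of $Y(w+n\beta)$ at time $-n$, and run (9) once with $w$ and once with $w'$. Call the two solutions $y(t)$ and $y'(t)$. Since $B\ge0$, induction using (11) shows that $y'(t)-y(t)$ is nonnegative and nondecreasing for $-n\le t\le n$.

By Step 2, as the starting element varies, $y(t)$ and $y'(t)$ enumerate $Y(w-t\beta)$ and $Y(w'-t\beta)$, respectively, without repetition. By (12), the nonnegative differences sum to zero at $t=n$. They all vanish at that time, and hence also at $t=0$. Thus $Y(w)=Y(w')$.

Every point of $\mathcal L$ therefore has a neighborhood in $\mathcal L$ on whose regular points $Y$ is constant. These points are dense and $\mathcal L$ is connected, so $Y$ is the same nonempty set at all regular points of $\mathcal L$. But $w+Y(w)\subseteq\mathcal B$ and $\mathcal L$ is unbounded, a contradiction. ∎

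### B. An Exact Criterion

Conversely, any resonant pair can sustain switching in a suitable graph. This gives the main result.

**Theorem 1 (Settling and resonance).** Let $\mathcal A\subset\mathbb Q$, and let $\mathcal Q$ be a nonempty family of action rules. The following are equivalent.

(i) The family $\mathcal Q$ is nonresonant.

(ii) For every rational undirected $W$ and every assignment of rules from $\mathcal Q$, the pair $(W,\theta)$ settles uniformly.

(iii) For every connected undirected graph with uniform weights and every assignment of rules from $\mathcal Q$, the pair $(W,\theta)$ has an inertia threshold.

If (i) fails, there is a single such graph and assignment that has a non-settling trajectory for every common inertia $\alpha\in(0,1)$.

*Proof.* Propositions 1 and 2 show that (i) implies (ii), and (ii) implies (iii) by definition. It remains to prove the last assertion.

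Apply an increasing affine map with rational coefficients to the opinion axis, so that the actions are integers with greatest common divisor one and $a_1=0$. This preserves (1) and resonance. Let $\theta\in(a,a+g)$ and $\theta'\in(a',a'+g')$ be resonant thresholds of rules $q,q'\in\mathcal Q$, where each interval joins two consecutive actions.

*Choice of degrees.* There are arbitrarily large integers $D_1,D_2$, with corresponding integers $\Sigma_1,\Sigma_2$ and $\rho\in(0,1)$, such that
$$D_1\theta=\Sigma_1+a'+g'\rho,\qquad D_2\theta'=\Sigma_2+a+g(1-\rho).\tag{13}$$
If $\theta$ is irrational and $k\theta+k'\theta'\in\mathbb Z$, take $D_1=g'kn$ and $D_2=gk'n$ with $n$ large, and let $\rho$ be the fractional part of $kn\theta$. If $\theta$ is rational, we may take $q'=q$ and $\theta'=\theta$. We then choose a large $n$ with $n\theta\in\mathbb Z$, and set $D_1=n+1$, $D_2=n-1$, and $\rho=(\theta-a)/g$.

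For large $n$, the integer $\Sigma_1=D_1\theta+O(1)$ is a sum of exactly $D_1-1$ actions. Indeed, a bounded number of actions produces its residue modulo $a_L$. The remainder needs $D_1\theta/a_L+O(1)$ copies of $a_L$. Since $0<\theta<a_L$, we can complete the sum with zeros. Likewise, $\Sigma_2$ is a sum of exactly $D_2-1$ actions.

*The graph.* Join agents $1$ and $2$, and give them the rules $q$ and $q'$. For each summand $c$ of $\Sigma_i$, add a clique with rule $q$ and initial opinions $c$, and join one of its members to agent $i$. If the cliques are large enough, their members' inputs lie in the action interval of $c$ as long as the clique holds $c$. Each clique therefore keeps its action forever. It is a robust action cluster in the sense of [1].

*The trajectory.* Put
$$y_1=D_1(x_1-\theta)/g',\qquad y_2=D_2(x_2-\theta')/g,$$
and let $s_i$ be the indicator of $y_i\ge0$. For large degrees, the conditions $|y_i|\le1$ imply $x_1\in(a,a+g)$ and $x_2\in(a',a'+g')$. By (13), the update is then
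$$y_1^+=\alpha y_1+(1-\alpha)(s_2-\rho),\qquad y_2^+=\alpha y_2+(1-\alpha)(s_1-1+\rho).$$
It preserves $[-1,1]^2$. If $y_2=-y_1\ne0$, then $s_1+s_2=1$, so $y_2^+=-y_1^+$ and
$$y_1^+=\alpha y_1+(1-\alpha)\bigl(\mathbf 1_{\{y_1<0\}}-\rho\bigr).$$

This is the map of Nagumo and Sato [7]. It is at most two-to-one, so only countably many initial values ever reach zero. Start from any other $y_1\in[-1,1]$, with $y_2=-y_1$. If $y_1$ were eventually positive, it would tend to $-\rho<0$. If it were eventually negative, it would tend to $1-\rho>0$. Hence agent $1$ switches forever. ∎

**Remark 2 (Common binary rule).** Let $\mathcal A=\{-1,1\}$, and give all agents the same threshold. By Theorem 1, every undirected graph with uniform weights has an inertia threshold if and only if this common threshold is irrational.

The required inertia can be arbitrarily close to one. The two-agent orbit of [1, Example 1] takes the values $\pm(1-\alpha)/(1+\alpha)$, and it persists whenever the threshold lies strictly between them.

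### C. Real Weights and Actions

Without rationality, the reduction to chatter still gives uniform settling for almost all thresholds.

**Theorem 2 (Generic thresholds).** For every action set and every undirected $W$, the set of $\theta\in\Theta$ for which $(W,\theta)$ settles uniformly is open. Its complement lies in countably many affine hyperplanes.

*Proof.* Openness follows from Definition 1. By Proposition 1, it suffices to show that a chatter places $\theta$ in one of countably many hyperplanes. There are finitely many choices of the cell, $\mathcal S$, and $b$ in (7), and $B$ does not depend on $\theta$. Fix one such choice.

If $B$ is singular, fix $v\neq0$ with $v^\top B=0$. Then $v^\top z(t)=v^\top z(0)-t\,v^\top\beta$. Boundedness forces $v^\top\beta=0$, which defines a hyperplane.

If $B$ is invertible, exclude the hyperplanes $k^\top B^{-1}\beta=k_0$ with $k\in\mathbb Z^{\mathcal S}\setminus\{0\}$ and $k_0\in\mathbb Z$. By Kronecker's theorem, the points $B^{-1}z(t)$ are then dense modulo $\mathbb Z^{\mathcal S}$. Their closure is compact, so its integer translates cover $\mathbb R^{\mathcal S}$. By Baire's theorem, this closure has nonempty interior, and so does the closure of the orbit $z(\cdot)$.

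There are thus times $t\ne t'$ such that all entries of $\eta=z(t')-z(t)$ are positive. Strict order of two states implies weak order of their vectors $s$. Induction in (7) therefore gives $z(t'+k)-z(t+k)\ge\eta$ for all $k\ge0$. Summing over multiples $k$ of $|t'-t|$ contradicts boundedness. ∎

Thus, on a given undirected network, thresholds drawn from any joint density almost surely yield uniform settling. By openness, all sufficiently close rational threshold profiles do so as well.

## VI. Illustrations

We give two exact constructions. The first compares heterogeneous rules with their mean, and the second shows why the weights are assumed undirected.

### A. Heterogeneous Rules and Their Mean

Take $\mathcal A=\{-1,1\}$ and a bipartite undirected graph with uniform weights, such as a square lattice, with $N$ divisible by three. For a rational $\varepsilon\in(0,1/4)$, give each of the thresholds
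$$\varepsilon\sqrt2,\qquad \varepsilon\sqrt3,\qquad -\varepsilon(\sqrt2+\sqrt3)$$
to one third of the agents, in any arrangement. These three numbers sum to zero, but no two resonate, because $1,\sqrt2,\sqrt3$ are rationally independent. By Theorem 1, every trajectory settles at high inertia.

The mean rule has threshold zero. Under that rule, assign the opinions $\pm(1-\alpha)/(1+\alpha)$ to the two sides of the graph. This state has period two for every $\alpha$. Arbitrarily small heterogeneity with an unchanged mean can therefore remove all persistent switching at high inertia.

### B. Waves on a Directed Ring

Proposition 2 does not use symmetry, but Lemma 4 does. Directed rings support traveling waves, as is known in continuous time [9]. We show that these waves persist in discrete time for an open set of thresholds.

**Theorem 3 (Directed networks).**

(i) Consider six agents on a ring, each observing only its predecessor. If all $\theta_{i,1}$ are sufficiently close to $(a_1+a_2)/2$, there is no inertia threshold.

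(ii) If $\mathcal A\subset\mathbb Q$, then for every action rule there is a directed graph with uniform weights that has no inertia threshold when all agents use this rule.

*Proof.* (i) Restrict the opinions to $[a_1,a_2]$, and rescale this interval to $[0,1]$, with thresholds $\rho_i$. Write $\alpha=e^{-h}$, and let each step last $h$ time units. Then (1) samples the equation $\dot y=u-y$ exactly, with the input $u$ held constant between steps.

Suppose the input alternates between $1$ for a duration $P$ and $0$ for a duration $Q$. The periodic solution crosses $\rho$ at a delay $U$ after the input rises and at a delay $D$ after it falls, where
$$(U,D)=\Psi_\rho(P,Q):=\left(\log\frac{1-e^{-Q}}{(1-\rho)(1-e^{-P-Q})},\ \log\frac{1-e^{-P}}{\rho(1-e^{-P-Q})}\right),$$
provided $0<U<P$ and $0<D<Q$.

Identify agent $0$ with agent $6$. A *wave* is a solution of $(U_i,D_i)=\Psi_{\rho_i}(P_{i-1},Q_{i-1})$, for $1\le i\le6$, together with
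$$P_i=P_{i-1}-U_i+D_i,\quad Q_i=Q_{i-1}+U_i-D_i,\quad \sum_iU_i=\sum_iD_i=P_0+Q_0.\tag{14}$$
When all $\rho_i=1/2$, one wave is $U_i=D_i=\log\varphi$ and $P_i=Q_i=3\log\varphi$, where $\varphi=(1+\sqrt5)/2$.

At this wave, the derivatives of $\Psi_{1/2}$ in the directions $(1,1)$ and $(1,-1)$ are $(\kappa,\kappa)$ and $(-\lambda,\lambda)$, with
$$\kappa=\frac1{\varphi^3+1}\approx0.191,\qquad\lambda=\frac1{\varphi^3-1}>0.$$
Regard the two closing expressions
$$\tfrac12\sum_i(U_i+D_i)-P_0-Q_0,\qquad \sum_i(D_i-U_i)$$
as functions of $(P_0,Q_0)$. Their derivatives in the same directions are $(6\kappa-2,\,0)$ and $(0,\,(1+2\lambda)^6-1)$, which are independent. By the implicit function theorem, a nearby wave exists for all thresholds near $1/2$. Fix such thresholds and their wave.

By Dirichlet's simultaneous approximation theorem [14, Ch. I], there is a sequence $h\to0$ along which all the numbers in (14) lie within $o(h)$ of $h\mathbb Z$. Round them to $h\mathbb Z$. Then add $h$ to each $U_i,D_i$ and $3h$ to each $P_i,Q_i$, and mark the results with hats. For small $h$, the new numbers satisfy (14) exactly, since each error is a multiple of $h$ of size $o(h)$.

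Taylor expansion gives
$$\Psi_{\rho_i}(\hat P_{i-1},\hat Q_{i-1})=(U_i,D_i)+3h\,\partial_{(1,1)}\Psi_{\rho_i}(P_{i-1},Q_{i-1})+o(h).$$
Since $0<3\kappa<1$, for thresholds close enough to $1/2$ and small $h$, this vector lies in
$$(\hat U_i-h,\hat U_i)\times(\hat D_i-h,\hat D_i).$$
The sampled action of agent $i$ thus rises and falls with exactly the delays $\hat U_i$ and $\hat D_i$. By (14), the sampled responses form a periodic trajectory of (1) with nonconstant actions. Such a trajectory exists along a sequence $\alpha\to1$.

(ii) If the first threshold $\theta_1$ of the rule is rational, use Theorem 1, viewing each edge as two directed links. Otherwise, $\tilde\theta=(\theta_1-a_1)/(a_2-a_1)$ is irrational. Choose an integer $\nu\ge1$ such that $\rho=\nu\tilde\theta-\lfloor\nu\tilde\theta\rfloor$ is close enough to $1/2$ for (i).

Let each ring agent also observe $\lfloor\nu\tilde\theta\rfloor$ agents holding $a_2$ and $\nu-1-\lfloor\nu\tilde\theta\rfloor$ agents holding $a_1$. To keep these actions fixed, place each added agent in an agreeing pair whose members observe only each other. The variables
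$$y_i=\nu\,\frac{x_i-a_1}{a_2-a_1}-\lfloor\nu\tilde\theta\rfloor\in[0,1]$$
then follow the ring dynamics of (i) with threshold $\rho$. ∎

## VII. Conclusion

For rational actions and thresholds strictly between them, a family of action rules has an inertia threshold on all undirected networks with rational weights exactly when no two of its thresholds resonate. On each such network, the number of switches is then bounded uniformly over initial states, high inertias, and small perturbations. For real weights and actions, this conclusion holds on every undirected network for an open set of thresholds of full measure. Directed networks can sustain switching on an open set of thresholds.

Two problems remain open. Our compactness arguments give no explicit inertia threshold or switch bound. Also, Theorem 1 does not decide whether a particular resonant network, such as the lattice of [1] with its rational thresholds, has an inertia threshold.
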